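# Limits and sharp deviation probabilities for the sample spiked eigenvalues of a generalized Fisher matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Hu and Hou found the almost sure limits of the sample spiked eigenvalues of a generalized Fisher matrix with finitely many spikes of restricted growth. We remove the restrictions on the number and the size of the spikes. For Gaussian samples we then determine the probability that the eigenvalues are found away from their limits. For a block of $M=o(p/\log p)$ consecutive eigenvalues at an outer or inner spectral gap, the probability of lying in prescribed intervals is
$$\exp\Big\{-\tfrac{\beta p}{2}I+O\big(M\sqrt{pI}+M^2\log p\big)\Big\},$$
where $\beta=1$ for real data, $\beta=2$ for complex data, and $I$ is an explicit sum with one term per eigenvalue. This one estimate covers moderate deviations, joint large deviations at speed $p$, and deviations of a growing number of eigenvalues at speeds up to $o(p^2/\log p)$.

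## 1. Introduction

Many questions in signal detection and multivariate regression compare two $p\times p$ covariance matrices related by
$$\boldsymbol\Sigma_1=\boldsymbol\Sigma_2+\boldsymbol\Delta .$$
The signals are the isolated eigenvalues, or spikes, of $\boldsymbol\Sigma_1\boldsymbol\Sigma_2^{-1}$. Inference rests on the corresponding eigenvalues of the Fisher matrix $\mathbf S_1\mathbf S_2^{-1}$, which are biased when $p$ is comparable to the sample sizes. Their limits tell us which signals can be seen. To know how often a signal is missed, or a false one is reported, we also need the probability of a deviation from these limits.

In the one-sample model of Johnstone (2001), the phase transition was discovered by Baik, Ben Arous and Péché (2005). Bai and Yao (2012) obtained the limits for a general population. For two samples, Wang and Yao (2017) treated finite-rank perturbations of the identity. Jiang, Hu and Hou (2019, Theorem 2.1) allowed a general population spectrum, with a fixed number of spikes under an $o(n^{1/6})$ growth condition. Jiang, Hou, Bai and Li (2022) proved a central limit theorem for that model. Xie, Zeng and Zhu (2021) allowed $o(n^{1/6})$ divergent spikes over an identity bulk.

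Large deviations have mostly been studied for extreme eigenvalues of other ensembles. Maïda (2007) and Guionnet and Husson (2021) treated finite-rank deformations of Gaussian or white Wishart matrices, and Husson and Ko (2022) treated Gaussian deformations of sublinear rank. The largest eigenvalue was studied by Husson and McKenna (2023) for general sample covariance matrices without external outliers, and by Guionnet, Husson and Reker (2026) for polynomials in Gaussian matrices. Mergny and Potters (2022) derived, at the physics level of rigour, the right tail for sums and products of invariant matrices. The null Fisher matrix reduces to the Jacobi ensemble; see Ma and Wang (2024).

The closest work in method is Boursier and Guionnet (2024). They treat the smallest eigenvalue of a deformed GOE matrix with one outlier, and conjecture an additive rate for several outliers in that model. We borrow their idea of removing one eigenpair and comparing with a smaller model whose deterministic spectrum interlaces the original one.

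This paper has two results. Theorem 2.1 gives the almost sure limits under four moments, for any number of spikes of any size. It is deduced from exact separation, in the manner of Bai and Yao. The principal result, Theorem 2.2, is the two-sided estimate stated in the abstract. It applies to distant spikes, close spikes and bulk eigenvalues next to a gap, and the number of deviating eigenvalues may grow almost linearly. We know of no earlier rigorous deviation rate for a Fisher matrix with a general spiked population, even for one eigenvalue. The key step is an exact identity for the cost of removing an eigenvalue (Lemma B.2).

Section 2 states the theorems, Section 3 gives applications, and Section 4 concludes. The proofs of the theorems are in the Supplement.

## 2. Limits and deviations of the sample spiked eigenvalues

Let $\mathbf X$ and $\mathbf Y$ be $p\times n_1$ and $p\times n_2$ random matrices, and let $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ be nonrandom and positive definite. Put
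$$\mathbf S_1=\frac1{n_1}\boldsymbol\Sigma_1^{1/2}\mathbf X\mathbf X^*\boldsymbol\Sigma_1^{1/2},\qquad \mathbf S_2=\frac1{n_2}\boldsymbol\Sigma_2^{1/2}\mathbf Y\mathbf Y^*\boldsymbol\Sigma_2^{1/2},\qquad \mathbf F=\mathbf S_1\mathbf S_2^{-1}.$$
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbf F$, and $t_1\ge\dots\ge t_p$ those of $\boldsymbol\Sigma_1\boldsymbol\Sigma_2^{-1}$. Set $t_0=\infty$ and $t_{p+1}=0$.

**Assumption 1.** The entries of $\mathbf X$ and $\mathbf Y$ come from two independent infinite arrays of i.i.d. variables with mean 0, variance 1 and finite fourth moment.

**Assumption 2.** $p/n_1\to c_1\in(0,\infty)$ and $p/n_2\to c_2\in(0,1)$.

**Assumption 3.** The empirical distribution of the $t_i$ converges weakly on the compact space $[0,\infty]$ to $H$. The rank $j=j(p)$ satisfies $j/p\to u$, where $H(\{\infty\})\le u<1/c_1$.

For a probability measure $\nu$ on $[0,\infty]$, let $\mathcal G_\nu$ be the interior of $\{x\in(0,\infty):\nu((x,\infty])=u\}$. Put $q_\nu(x)=\int t(t-x)^{-1}d\nu(t)$, where the integrand equals 1 at $t=\infty$. With $q=q_H$, define
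$$\psi(\alpha)=\frac{\alpha\{1-c_1q(\alpha)\}}{1-c_2+c_2q(\alpha)},\qquad \mathcal A=\{\alpha\in\mathcal G_H:\ \psi(\alpha)\text{ is finite and }\psi'(\alpha)>0\}.\tag{2.1}$$
We write $h^2=c_1+c_2-c_1c_2$.

**Theorem 2.1.** *Under Assumptions 1–3, the empirical distribution of the $\lambda_i$ converges almost surely to a nonrandom law $\mu$ on $[0,\infty]$. Let $[x_-,x_+]$ be the set of $x$ with $\mu((x,\infty])\le u\le\mu([x,\infty])$. Then $\mathcal A$ is an interval $(\alpha_-,\alpha_+)$, possibly empty, and $\psi$ maps it increasingly onto $(x_-,x_+)$. If $t_j\to\tau\in(0,\infty)$, then $\lambda_j\to\varrho\in(0,\infty)$ almost surely, where*
$$\varrho=\begin{cases}\psi(\tau),&\tau\in\mathcal A,\\ x_-,&\tau\le\alpha_-,\\ x_+,&\tau\ge\alpha_+,\end{cases}$$
*and $\varrho=x_-=x_+$ if $\mathcal A$ is empty.*

**Remark 2.1.** The function $\psi$ is that of Jiang, Hu and Hou, and the three cases are their distant and close spikes. A spike tending to $0$ or $\infty$ is handled by dividing $\boldsymbol\Sigma_1$ by it. For example, a spike diverging at any rate above a bounded bulk gives $H=\delta_0$ and $\lambda_j/t_j\to1/(1-c_2)$. The condition $u<1/c_1$ is void when $c_1<1$. Otherwise it keeps $j$ away from $n_1$, beyond which the eigenvalues vanish.

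Let $\omega:(x_-,x_+)\to\mathcal A$ be the inverse of $\psi$. We now fix a compact interval $\mathcal I\subset(x_-,x_+)$ and consider a block of ranks $\mathcal J=\{j+1,\dots,j+M\}$.

**Assumption 4.** The entries are standard real Gaussian with real $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ ($\beta=1$), or standard complex Gaussian ($\beta=2$). We have $1\le M=o(p/\log p)$. For a constant $K\ge1$, all $t_i$ lie in $[p^{-K},p^K]$, and those with $i\in\mathcal J$ lie in $[1/K,K]$. Finally,
$$\omega(\mathcal I)\subset\big(\limsup t_{j+M+1},\ \liminf t_j\big).$$

Thus the block must contain the spikes whose limits fall in $\mathcal I$. It may also contain other spikes and bulk eigenvalues. No separation is required within the block, and there may be any number of spikes outside it.

Define
$$\phi_x(\alpha)=\frac1\alpha\Big\{\frac{\alpha-(1-c_2)x}{c_1\alpha+c_2x}-q(\alpha)\Big\}=\frac{\{1-c_2+c_2q(\alpha)\}\{\psi(\alpha)-x\}}{\alpha(c_1\alpha+c_2x)}.\tag{2.2}$$
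With $f^\pm=\max(\pm f,0)$, put
$$J(\tau,x)=\begin{cases}\displaystyle\int_\tau^{\omega(x)}\phi_x^-(\alpha)\,d\alpha,&\tau\le\omega(x),\\[2mm] \displaystyle\int_{\omega(x)}^\tau\phi_x^+(\alpha)\,d\alpha,&\tau\ge\omega(x).\end{cases}\tag{2.3}$$
The finite-sample versions $\psi_p,\omega_p,\phi_{p,x},J_p$ are obtained by replacing $c_1,c_2,q$ with
$$\frac p{n_1},\qquad\frac p{n_2},\qquad q_p(\alpha)=\frac1p\sum_{i\notin\mathcal J}\frac{t_i}{t_i-\alpha}.$$
Here $\omega_p$ is the inverse of $\psi_p$ near $\omega(\mathcal I)$, which exists for large $p$. We set $\omega_p(0)=0$ and $\omega_p(\infty)=\infty$.

**Theorem 2.2.** *Under Assumptions 1–4 there is a constant $C$ such that the following holds for all large $p$. Let $\underline x_i\in\mathcal I\cup\{0\}$ and $\overline x_i\in\mathcal I\cup\{\infty\}$, $i\in\mathcal J$, be any two nonincreasing sequences with $\overline x_i-\underline x_i\ge p^{-K}$. Put*
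$$I_p=\sum_{i\in\mathcal J:\ t_i<\omega_p(\underline x_i)}J_p(t_i,\underline x_i)+\sum_{i\in\mathcal J:\ t_i>\omega_p(\overline x_i)}J_p(t_i,\overline x_i).$$
*Then*
$$\Big|\log P\big(\underline x_i\le\lambda_i\le\overline x_i\text{ for all }i\in\mathcal J\big)+\frac{\beta p}2I_p\Big|\le C\big(M\sqrt{pI_p}+M^2\log p\big).\tag{2.4}$$

**Remark 2.2.** The logarithm of the probability is asymptotic to $-\beta pI_p/2$ whenever $pI_p/(M^2\log p)\to\infty$. To this order the eigenvalues deviate independently, subject to their ordering. Some tail assumption is necessary: under Assumption 1 alone, one large entry can displace an eigenvalue with polynomially small probability.

## 3. Applications

The integrands in (2.3) are bounded (see Section C), so $J_p\to J$ by bounded convergence. The first corollary is therefore immediate. It supplies the exponential rates in the setting of Jiang, Hu and Hou.

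**Corollary 3.1.** *Under Assumptions 1–4, suppose that $M$ and the bounds are fixed and that each $t_{j+l}$, $1\le l\le M$, converges. Then $p^{-1}$ times the logarithm of the probability in (2.4) tends to $-\beta I/2$. Here $I$ is the sum in Theorem 2.2, evaluated with $J$, $\omega$ and the limits of the $t_{j+l}$.*

For example, take a spike that diverges at most polynomially above a bounded bulk. After rescaling, the ratio of the sample spike to the population spike has rate
$$J(1,x)=\frac{h^2}{c_1c_2}\log\frac{c_1+c_2x}{h^2x}+\frac{1-c_2}{c_2}\log\{(1-c_2)x\}.$$

The next result concerns speeds both above and below $p$.

**Corollary 3.2.** *Under Assumptions 1–4, let the block consist of one spike $\alpha\in\mathcal A$ of multiplicity $M$, with $\psi(\alpha)$ interior to $\mathcal I$. Let $1\le m\le M$.*

*(i) If $x\in\mathcal I$, $x>\psi(\alpha)$ and $pm/(M^2\log p)\to\infty$, then*
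$$\log P(\lambda_{j+m}\ge x)\sim-\frac{\beta pm}2J(\alpha,x).$$

*(ii) If $\delta_p\downarrow0$ and $pm\delta_p^2/(M^2\log p)\to\infty$, then*
$$\log P\big(\lambda_{j+m}\ge(1+\delta_p)\psi_p(\alpha)\big)\sim-\frac{\beta pm\delta_p^2\{1-c_1q(\alpha)\}^2}{4h^2\psi'(\alpha)}.$$

*Proof.* Impose the lower bound on the first $m$ ranks of the block, so that $I_p=mJ_p(\alpha,x)$. For (ii), Taylor expansion gives $J_p(\alpha,x)\sim\frac12\phi_{\psi(\alpha)}'(\alpha)\{\delta_p\psi(\alpha)/\psi'(\alpha)\}^2$. Now use (2.2) and $c_1\alpha+c_2\psi(\alpha)=h^2\alpha/(1-c_2+c_2q)$. ∎

Finally, let $t_1=\tau$ and $t_2=\dots=t_p=1$. The spike is close if $\tau\le\alpha_-=(1+h)/(1-c_2)$, and it then has no effect on the limit of $\lambda_1$. The deviation rate has a second, lower threshold.

**Corollary 3.3.** *For Gaussian samples in this model, let $1<\tau\le\alpha_-$ and $x>x_-$. The exponential rate of $P(\lambda_1\ge x)$ differs from its null value if and only if $\tau>1/(1-c_2)$ and $x>\psi(\tau)$.*

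*Proof.* We have $J(1,x)-J(\tau,x)=\int_1^\tau\phi_x^-$ and $q(\alpha)=1/(1-\alpha)$. By (2.2), for $\alpha>1$ we have $\phi_x(\alpha)<0$ exactly when $\alpha>1/(1-c_2)$ and $\psi(\alpha)<x$. Moreover, $\psi$ decreases on $(1/(1-c_2),\alpha_-)$. ∎

## 4. Conclusion

The phase transition for generalized Fisher matrices needs no restriction on the number or size of the spikes. For Gaussian samples, the function $\psi$ that gives the limits also gives the deviation probabilities, through (2.2) and (2.3). Theorem 2.2 treats one gap at a time, with thresholds a fixed distance from its edges. We do not claim that the error term $M\sqrt{pI_p}$ is optimal.

# Supplement

Constants $c,C>0$ may change from line to line and do not depend on $p$.

## A. Proof of Theorem 2.1

Write $\boldsymbol\Sigma_1^{1/2}\boldsymbol\Sigma_2^{-1/2}=\mathbf U\mathbf T^{1/2}\mathbf V^*$, with $\mathbf U,\mathbf V$ unitary and $\mathbf T=\mathrm{diag}(t_i)$. Put
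$$\mathbf A=\mathbf U^*\mathbf X\mathbf X^*\mathbf U/n_1,\qquad\mathbf B=\mathbf V^*\mathbf Y\mathbf Y^*\mathbf V/n_2,\qquad\mathbf E=(\mathbf I+\mathbf T)^{-1/2},\qquad\mathbf D=\mathbf E\mathbf T^{1/2}.$$
With $\mathbf P=\mathbf{DAD}$ and $\mathbf Q=\mathbf{EBE}$, the $\lambda_i$ are the roots of $\det(\mathbf P-x\mathbf Q)$.

We use the following one-sample facts from Silverstein (1995), Silverstein and Choi (1995) and Bai and Silverstein (1999).

**Exact separation.** *Let $\mathbf X$ be $p\times n$ as in Assumption 1, with $p/n\to c$ and $u<1/c$. Let $\mathbf R_p$ be nonrandom and nonnegative definite, with bounded norm and limiting spectral law $H$. Put $\chi(\alpha)=\alpha\{1-cq_H(\alpha)\}$.*

- *The spectral law of $\mathbf R_p\mathbf X\mathbf X^*/n$ converges almost surely to a law $\nu$.*
- *The map $\chi$ is an increasing bijection from $\{\alpha\in\mathcal G_H:\chi'(\alpha)>0\}$ onto $\mathcal G_\nu$, and $q_\nu\circ\chi=q_H$ there.*
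- *If a fixed neighbourhood of such an $\alpha$ contains no eigenvalue of $\mathbf R_p$, then almost surely, for large $p$, the number of sample eigenvalues above $\chi(\alpha)$ equals the number of eigenvalues of $\mathbf R_p$ above $\alpha$.*

A small neighbourhood of such an $\alpha$ contains only $o(p)$ eigenvalues of $\mathbf R_p$. We can empty it by moving them all down, or all up, and the sample eigenvalues move in the same direction. Hence, for any sequence of ranks, a lower limit of at least $\alpha$ for the population eigenvalue implies a lower limit of at least $\chi(\alpha)$ for the sample eigenvalue. The corresponding statement holds for upper limits.

Fix $u'\in(u,1/c_1)$ and put $m=\min(p,\lfloor u'p\rfloor)$. Then $t_{m+1}$ is bounded. Let $\Omega_R$ be the event that $\|\mathbf A\|\le R$ and that both $\mathbf B$ and the leading $m\times m$ block of $\mathbf A$ have spectrum in $[1/R,R]$.

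**Lemma A.1.** *There is $R_0$ such that the following holds for $R\ge R_0$. Almost surely $\Omega_R$ occurs for large $p$, and $P(\Omega_R^c)\le R^{-cp}$ for Gaussian entries. On $\Omega_R$ we have $\mathbf P+\mathbf Q\succeq R^{-C}\mathbf I$. Consequently, replacing $\mathbf P,\mathbf Q$ by nonnegative matrices within norm distance $\eta$ changes each $\lambda_i/(1+\lambda_i)$ by at most $R^C\eta$.*

*Proof.* The almost sure statement follows from the Bai–Yin (1993) limits for extreme eigenvalues, and from exact separation applied to a projection of rank $m$. The Gaussian bound is the standard tail estimate for the extreme singular values of a matrix whose aspect ratio is bounded away from 1.

Split a vector as $v=v'+v''$ after coordinate $m$. On $\Omega_R$,
$$\|\mathbf Ev\|^2\le Rv^*\mathbf Qv,\qquad\|\mathbf Dv''\|\le C\|\mathbf Ev\|,\qquad R^{-1/2}\|\mathbf Dv'\|\le(v^*\mathbf Pv)^{1/2}+R^{1/2}\|\mathbf Dv''\|.$$
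Since $\|v\|^2=\|\mathbf Dv\|^2+\|\mathbf Ev\|^2$, the lower bound follows. The last claim is the min–max principle for $v^*\mathbf Pv/v^*(\mathbf P+\mathbf Q)v$. ∎

We prove the assertions on $\mu$ and $\mathcal A$ together with the following statement. For $\alpha\in\mathcal A$ and any sequence of ranks $i$, almost surely,
$$\liminf t_i\ge\alpha\ \Rightarrow\ \liminf\lambda_i\ge\psi(\alpha),\qquad\limsup t_i\le\alpha\ \Rightarrow\ \limsup\lambda_i\le\psi(\alpha).\tag{A.1}$$

**Bounded populations.** Suppose that all $t_i\in[1/N,N]$. Apply the one-sample facts to $\mathbf T^{-1/2}\mathbf B\mathbf T^{-1/2}$, with $1-u$ in place of $u$, and take reciprocals. They then hold for $\mathbf R=\mathbf T^{1/2}\mathbf B^{-1}\mathbf T^{1/2}$, with the map $\chi_2(\alpha)=\alpha/(1-c_2+c_2q)$. Apply them again to $\mathbf{RA}$, conditionally on $\mathbf Y$. Since $q$ is preserved, the composite map is $\psi$. This proves all the assertions with $\mathcal A\cap\{\chi_2'>0\}$ in place of $\mathcal A$.

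To see that these two sets coincide, put $a_1=1-c_1q$ and $a_2=1-c_2+c_2q$. Then $c_2a_1+c_1a_2=h^2$, and $\psi'>0$ means $a_1a_2>h^2\alpha q'$. As $q'\ge0$, this forces $a_1,a_2>0$. Hence $h^2>c_2a_1$, so $a_2>c_2\alpha q'$, which is the condition $\chi_2'>0$.

**General populations.** Clip the $t_i$ to $[1/N,N]$, and mark the clipped objects by a superscript $N$. By Lemma A.1, clipping changes all the $\lambda_i/(1+\lambda_i)$ by $O(N^{-1/2})$. Therefore $\mu=\lim\mu^N$ exists, it is the limiting spectral law, and $x_\pm^N\to x_\pm$.

On compact subsets of $(x_-,x_+)$, for large $N$,
$$\omega^N(x)=x\,\frac{1-c_2+c_2q_{\mu^N}(x)}{1-c_1q_{\mu^N}(x)},$$
with positive numerator and denominator. Their limits are nonnegative. They are in fact positive, because $q_\mu$ is either strictly increasing on $(x_-,x_+)$ or identically $u$. So $\omega^N$ converges locally uniformly to a smooth function $\omega>0$ with $\omega'>0$.

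The sets $\mathcal G_{H^N}$ and $\mathcal G_H$ agree inside $(1/N,N)$, so the range of $\omega$ lies in $\mathcal G_H$. There $q_{H^N}\to q$ locally uniformly, together with its derivative. It follows that $\psi(\omega(x))=x$ and $\omega(x)\in\mathcal A$. Conversely, each compact subinterval of $\mathcal A$ lies in $\mathcal A^N$ for large $N$. Hence $\psi(\mathcal A)\subset(x_-,x_+)$, and $\omega\circ\psi$ is the identity on $\mathcal A$. Letting $N\to\infty$ also gives (A.1).

Finally, weak convergence places all limit points of $\lambda_j$ in $[x_-,x_+]$, and (A.1) identifies the limit as $\varrho$. On $\Omega_R$ the min–max principle gives $t_j/R^2\le\lambda_j\le R^2t_j$, so $0<\varrho<\infty$. ∎

## B. An exact formula for removing one eigenvalue

From now on the entries are Gaussian, so we may take $\mathbf U=\mathbf V=\mathbf I$. In this section the $t_i$ are distinct. Put $\mathbf W_1=\mathbf T^{1/2}\mathbf X\mathbf X^*\mathbf T^{1/2}$, $\mathbf W_2=\mathbf Y\mathbf Y^*$ and $n=n_1+n_2-p$.

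Let $w$ have the Dirichlet law $\mathrm{Dir}$ with $p$ parameters equal to $\beta/2$. Define $t'_i\in(t_{i+1},t_i)$, $i<p$, by
$$m_w(z)=\sum_{i=1}^p\frac{w_i}{t_i-z}=\frac{\prod_{i<p}(t'_i-z)}{\prod_{i\le p}(t_i-z)}.\tag{B.1}$$
Every strictly interlacing $t'$ arises from exactly one $w$. We write $P_{t'}$, $E_{t'}$, $\mathbf W_1'$, $\mathbf W_2'$ for the model with dimensions $(p-1,n_1-1,n_2-1)$ and population $t'$.

Let $\mathcal S$ be a set of ordered $(p-1)$-tuples. Let $\rho(y;\mathcal S)\,dy$ be the expected number of roots of $\det(\mathbf W_1-y\mathbf W_2)$ in $dy$ whose deletion leaves a tuple in $\mathcal S$.

**Lemma B.1.** *For $y>0$,*
$$\rho(y;\mathcal S)=\gamma\,y^{\frac\beta2(n_1-p+1)-1}\int\Big\{\frac{m_w(-y)^n}{m_w(0)^{n_2+1}\prod_it_i(t_i+y)}\Big\}^{\beta/2}E_{t'}\big[|\det(\mathbf W_1'-y\mathbf W_2')|^\beta1_{\mathcal S}\big]\,d\mathrm{Dir},$$
*where*
$$\gamma=\frac{(\beta/2)^{\beta(p-1)}\Gamma(\beta/2)\Gamma(\beta(n+1)/2)}{\Gamma(\beta p/2)\Gamma(\beta n_1/2)\Gamma(\beta n_2/2)}.$$

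*Proof.* Here $\boldsymbol\Sigma_1=\mathbf T$ and $\boldsymbol\Sigma_2=\mathbf I$. Almost surely the positive roots are simple and have eigenvectors of the form $v=(1,\xi)$. Express all quadratic forms in the basis $v,e_2,\dots,e_p$. For $r=1,2$, let $a_r,b_r,\mathbf W_r^\circ$ be the corner entry of $\mathbf W_r$, the rest of its first column, and the Schur complement. Let $\sigma_r,\sigma_r\theta_r,\boldsymbol\Sigma_r^\circ$ be the same objects for $\boldsymbol\Sigma_r$. By the Bartlett decomposition,
$$a_r\sim\sigma_r\chi^2_{\beta n_r}/\beta,\qquad b_r\mid a_r\sim N(a_r\theta_r,a_r\boldsymbol\Sigma_r^\circ),$$
and $\mathbf W_r^\circ$ is an independent Wishart matrix with parameters $n_r-1$ and $\boldsymbol\Sigma_r^\circ$.

The pair $(y,v)$ is an eigenpair exactly when $(a_1-ya_2,\,b_1-yb_2)=0$. At such a zero, the Jacobian in $(y,\xi)$ is $a_2|\det(\mathbf W_1^\circ-y\mathbf W_2^\circ)|^\beta$, and the other roots are those of the pair $(\mathbf W_1^\circ,\mathbf W_2^\circ)$. We apply the Kac–Rice formula (see Azaïs and Wschebor, 2009). Here it is simply the area formula: with $\mathbf W_1$ and the lower right block of $\mathbf W_2$ fixed, the equation determines the first column of $\mathbf W_2$ as a smooth function of $(y,\xi)$, and that column has a conditional density.

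Put $w_i=t_i|v_i|^2/\sigma_1$. The eigenvalues of $(\boldsymbol\Sigma_1^\circ)^{-1}\boldsymbol\Sigma_2^\circ$ are those of the compression of $\mathbf T^{-1}$ to $v^\perp$, namely the $1/t_i'$. Also $\det\boldsymbol\Sigma_2^\circ=1/\sigma_2$. With $\boldsymbol\Sigma^\circ=\boldsymbol\Sigma_1^\circ+y\boldsymbol\Sigma_2^\circ$, we therefore have
$$\sigma_2/\sigma_1=m_w(0),\qquad\det\boldsymbol\Sigma^\circ=m_w(-y)\prod_i(t_i+y)/\sigma_2 .$$

On $\{a_1=ya_2\}$, the two chi-square densities and the Gaussian density of $b_1-yb_2$ at 0 have total exponent $-\beta a_2/2$ times
$$\frac y{\sigma_1}+\frac1{\sigma_2}+y(\theta_1-\theta_2)^*(\boldsymbol\Sigma^\circ)^{-1}(\theta_1-\theta_2)=\frac{\det(\boldsymbol\Sigma_1+y\boldsymbol\Sigma_2)}{\sigma_1\sigma_2\det\boldsymbol\Sigma^\circ}=\frac1{\sigma_1m_w(-y)}.$$
The first equality holds because the Schur complement of $\boldsymbol\Sigma_1+y\boldsymbol\Sigma_2$ is $\boldsymbol\Sigma^\circ+\frac{y\sigma_1\sigma_2}{\sigma_1+y\sigma_2}(\theta_1-\theta_2)(\theta_1-\theta_2)^*$.

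The total power of $a_2$ is $\beta(n+1)/2-1$. Integrating over $a_2$ shows that the intensity in $(y,\xi)$ is a constant times
$$y^{\frac\beta2(n_1-p+1)-1}\Big\{\frac{(\sigma_1m_w(-y))^{n+1}}{\sigma_1^{n_1}\sigma_2^{n_2+2}\det\boldsymbol\Sigma^\circ}\Big\}^{\beta/2}E_{t'}\big[|\det(\mathbf W_1'-y\mathbf W_2')|^\beta1_{\mathcal S}\big].$$
The measure $(\det\mathbf T/\sigma_1^p)^{\beta/2}d\xi$ has mass $\pi^{\beta(p-1)/2}\Gamma(\beta/2)/\Gamma(\beta p/2)$. After normalization it makes the direction of $\mathbf T^{1/2}v$ uniform, so $w$ has law $\mathrm{Dir}$. Collecting the factors gives the formula. ∎

Define $\Psi(z)=n\log|z+y|-n_2\log|z|+\sum_i\log|z-t_i|$. Its real derivative extends to the rational function
$$\Psi'(z)=\frac n{z+y}-\frac{n_2}z+\sum_i\frac1{z-t_i}=\frac{n_1\prod_{k=0}^p(z-z_k)}{z(z+y)\prod_i(z-t_i)}.$$
Call a zero of $\Psi'$ *special* if it is nonreal, or if it is positive with $\Psi''\ge0$. Put
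$$\mathcal U=(0,t_p)\cup\bigcup_{i<p}(t_i',t_i),\qquad\mathcal U^c=(0,\infty)\setminus\mathcal U,\qquad\mathcal C(t')=\int_{\mathcal U}(\Psi')^++\int_{\mathcal U^c}(\Psi')^-.$$

**Lemma B.2.** *Suppose that there is a special zero $z$. Then it is unique up to conjugation, $\sum_i|z-t_i|^{-2}\le n_2/|z|^2$, and*
$$\frac{m_w(-y)^n\prod_iw_i}{m_w(0)^{n_2}\prod_it_i(t_i+y)}=\frac{n^n}{n_1^{n_1}n_2^{n_2}}\,y^{n_1-p}\,e^{-2\Psi(z)-\mathcal C(t')}.\tag{B.2}$$

*Proof.* The inequality follows from $\operatorname{Im}\Psi'(z)=0$ in the nonreal case, and from $\Psi''(z)\ge0$ in the real case. The residues of $\Psi'$ give
$$n_1\prod_k|z_k|=n_2y\prod_it_i,\qquad n_1\prod_k|z_k+y|=ny\prod_i(t_i+y),\qquad n_1\prod_k|t_i-z_k|=t_i(t_i+y)\prod_{l\ne i}|t_i-t_l|.$$
The residues of (B.1) give $\prod_l|t_i-t_l'|=w_i\prod_{l\ne i}|t_i-t_l|$. Combining these proves (B.2) with the exponent $\sum_i\Psi(t_i')-\sum_k\Psi(z_k)$.

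On each of the $p-1$ intervals $(t_{i+1},t_i)$, the function $\Psi'$ runs from $+\infty$ to $-\infty$. It is negative at both ends of $(0,t_p)$ and positive at both ends of $(t_1,\infty)$. This forces $p-1$ zeros. A special zero accounts for the remaining two: either they are $z$ and $\bar z$, or they lie in the interval containing $z$. This proves uniqueness and determines the sign of $\Psi'$ on $(0,\infty)$.

Now integrate interval by interval. An interval $(t_{i+1},t_i)$ with one zero $z_k$ contributes $\Psi(z_k)-\Psi(t_i')$ to $\mathcal C$. One with three zeros $z_k\le z\le z_l$ contributes $\Psi(z_k)+\Psi(z_l)-\Psi(z)-\Psi(t_i')$. An end interval contributes $\Psi(z_k)-\Psi(z)$ if it contains the zeros $z,z_k$, and 0 otherwise. In all cases,
$$\mathcal C(t')=\sum_k\Psi(z_k)-2\Psi(z)-\sum_i\Psi(t_i').\qquad∎$$

## C. Estimates for one removal

It suffices to prove (2.4) along an arbitrary sequence of admissible bounds. For fixed $p$, the probability and $I_p$ are continuous in the population, so we may assume that the $t_i$ are distinct.

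Choose compact intervals $\mathcal I\subset\mathcal I_1\subset\mathcal I_2$, each interior to the next, and numbers $\alpha_1<\alpha_2$ such that
$$\omega(\mathcal I_2)\subset(\alpha_1,\alpha_2),\qquad[\alpha_1,\alpha_2]\subset\mathcal A\cap(\limsup t_{j+M+1},\liminf t_j).$$
Enlarge $K$ so that $[\alpha_1,\alpha_2]\subset(1/K,K)$. Put $\mathcal W=(t_{j+M+1},t_j)\cap(1/K,K)$ and $\epsilon=p^{-3}$.

From now on $\omega,\phi_x,J$ denote the finite-sample versions, and $y=xn_1/n_2$. Then $\phi_x$ is the derivative of
$$\Phi_x(z)=\frac1p\Big\{n\log|z+y|-(n_2-M)\log|z|+\sum_{i\notin\mathcal J}\log|z-t_i|\Big\}.$$
Let $x\in\mathcal I_2$. By (2.2), $\phi_x(\alpha)$ is comparable to $\alpha-\omega(x)$ on $[\alpha_1,\alpha_2]$. Define
$$k_x^\uparrow=\phi_x^-1_{\mathcal W\cap(0,\omega(x))},\qquad k_x^\downarrow=\phi_x^+1_{\mathcal W\cap(\omega(x),\infty)},\qquad k_0^\uparrow=k_\infty^\downarrow=0.$$
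These functions are uniformly bounded, because the poles to the left of $\mathcal W$ contribute positively to $\phi_x$ and those to the right contribute negatively. Since $\phi_x$ decreases in $x$, the function $k_x^\uparrow$ increases in $x$ and $k_x^\downarrow$ decreases. For $\tau\in\overline{\mathcal W}$,
$$J(\tau,x)=\int_\tau^\infty k_x^\uparrow+\int_0^\tau k_x^\downarrow .$$
In particular, $J$ is bounded and Lipschitz in $\tau$, and $I_p\le CM$.

All these objects now stay fixed, while $t$ ranges over a class $\mathfrak M$ of models. A model is in $\mathfrak M$ if:

- its dimensions are $(\tilde p,\tilde n_1,\tilde n_2)=(p-r,n_1-r,n_2-r)$ with $0\le r\le C_0M$;
- its population eigenvalues are distinct and lie in $[p^{-K-1},p^{K+1}]$;
- their counting function differs from the original one by at most $C_0M$.

The constant $C_0$ is large enough to cover the $O(M)$ removals made in Section D. The number of these removals does not depend on $C_0$.

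In every model, $\mathbf A$, $\mathbf B$ and the $\lambda_i$ are normalized with the original $n_1,n_2$, and $\rho$ is expressed in the variable $x$. The functions $\Psi$ and $\mathcal C$ are those of the model at hand. Every sequence from $\mathfrak M$ has the same limits $c_1,c_2,H$. So (A.1) holds in probability, uniformly over $\mathfrak M$, and Lemma A.1 applies.

**Lemma C.1.** *The following hold for every model in $\mathfrak M$ and $x\in\mathcal I_2$.*

*(a) There is a special zero $z=\omega(x)+o(1)$, and $\Psi(z)=p\Phi_x(\omega(x))+O(M\log p)$.*

*(b) $\mathcal C(t')\ge p\,c_x(t')-CM\log p$, where $c_x(t')=\int_{\mathcal U^c}k_x^\uparrow+\int_{\mathcal U}k_x^\downarrow$.*

*(c) If $t_m\in\overline{\mathcal W}$, there is a strictly interlacing $t^*$ with $\mathcal C(t^*)\le pJ(t_m,x)+CM\log p$ and*
$$t_l^*\ge\min(t_l,\alpha_2)-\epsilon\quad(l<m),\qquad t_{l-1}^*\le\max(t_l,\alpha_1)+\epsilon\quad(l>m).$$

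*Proof.* At most $CM$ of the $t_i$ lie in $\mathcal W$. Integrating by parts against the difference of the counting functions outside $\mathcal W$ gives, for $\operatorname{Re}\zeta\in\mathcal W$,
$$|\Psi'(\zeta)-p\phi_x(\zeta)|\le\frac{CM}{\operatorname{dist}(\operatorname{Re}\zeta,\partial\mathcal W)}+\sum_{t_i\in\mathcal W}\frac1{|\zeta-t_i|}.\tag{C.1}$$
Let $\mathcal N$ be the $\epsilon^2$-neighbourhood of these $t_i$ and of $\partial\mathcal W$. Then $|\mathcal N|\le CM\epsilon^2$, and
$$\int_{\mathcal W\setminus\mathcal N}|\Psi'-p\phi_x|\le CM\log p.\tag{C.2}$$
Since $k_x^\uparrow$ and $k_x^\downarrow$ are bounded, (b) follows.

For (a), let $r_0=C_1(M\log p/p)^{1/2}$, which tends to 0. On the circle $|\zeta-\omega(x)|=r$, the sum in (C.1) is at most $\sum\big|r-|t_i-\omega(x)|\big|^{-1}$. Average this over those $r\in[r_0,2r_0]$ that are at distance at least $\epsilon$ from its singularities. We find a circle on which (C.1) is at most $CM\log p/r_0$. For large $C_1$ this is smaller than $p|\phi_x|$, which is at least $cpr_0$ there.

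By Rouché's theorem, $\Psi'$ has one more zero than poles in the disc. It is negative at the left end of the real diameter and positive at the right end. If no zero were special, every zero would be a change of sign from $+$ to $-$, while every pole is a change from $-$ to $+$. There would then be one more pole than zeros, a contradiction.

So a special zero $z$ lies in the disc. By Lemma B.2 it is at distance at least $cp^{-1/2}$ from all $t_i$. Integration by parts now gives $\Psi(z)=p\Phi_x(z)+O(M\log p)$. Also $\Phi_x(z)=\Phi_x(\omega(x))+O(r_0^2)$, which proves (a).

For (c) and $l<m$, let $t_l^*$ be the larger of $\min(t_l-\epsilon,\alpha_2)$ and the last zero of $\Psi'$ in $(t_{l+1},t_l)$. For $l\ge m$, let it be the smaller of $\max(t_{l+1}+\epsilon,\alpha_1)$ and the first zero there. Apart from the poles, $\Psi'$ can change from $-$ to $+$ only at $z$. Hence $\mathcal C(t^*)$ has only two contributions:

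- the integral of $(\Psi')^-$ over those $\alpha\in(t_m,\alpha_2)$ with no $t_i$ in $(\alpha,\alpha+\epsilon)$;
- the integral of $(\Psi')^+$ over those $\alpha\in(\alpha_1,t_m)$ with no $t_i$ in $(\alpha-\epsilon,\alpha)$.

Both integrands are at most $Cp/\epsilon$, so $\mathcal N$ contributes $O(1)$. On the rest, apply (C.2). ∎

Define a measure on $w$, or equivalently on $t'$, by
$$d\nu_x=e^{-\beta\mathcal C(t')/2}\prod_i(\tilde pw_i)^{-\beta/2}\,d\mathrm{Dir}.$$
By (B.2), its density depends on $w$ only through powers of $m_w(0)$ and $m_w(-y)$, with exponents $O(p)$.

Let $S$ be the set of $i$ for which $[t_{i+1},t_i]$ meets $\overline{\mathcal W}$, so that $|S|\le CM$. The *cube* around an interlacing $t^*$ is $Z=\{t':|t_i'-t_i^*|\le\epsilon\text{ for }i\in S\}$. All $t'$ are covered by $p^{CM}$ cubes.

The upper bound in the next lemma is the convex-set argument of Csiszár (1984). The lower bound is related to the volume estimate of Barvinok and Rudelson (2024).

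**Lemma C.2.** *For the cube $Z$ around $t^*$,*
$$p^{-CM}e^{-\beta\mathcal C(t^*)/2}\le\nu_x(Z)\le p^C\sup_Ze^{-\beta\mathcal C/2}.$$

*Proof.* Let $g_i$ be independent gamma variables with shape $\beta/2$ and mean 1. For $w^*$ in the open simplex, let $Q$ be the law of $w_i=w_i^*g_i/\sum_lw_l^*g_l$. A change of variables gives
$$\frac{d\mathrm{Dir}}{dQ}=\prod_i(\tilde pw_i^*)^{\beta/2}\Big(\frac1{\tilde p}\sum_i\frac{w_i}{w_i^*}\Big)^{\beta\tilde p/2}.\tag{C.3}$$

*Upper bound.* For $\zeta\in(t_{i+1},t_i)$, the condition $t_i'\le\zeta$ reads $m_w(\zeta)\ge0$. So $Z$ is convex in $w$. Cut it into $p^C$ convex pieces on which $m_w(0)$ and $m_w(-y)$ vary by a factor at most $1+1/p$. On each piece let $w^*$ maximize $\prod w_i$. The first-order condition gives $\sum w_i/w_i^*\le\tilde p$ throughout the piece. By (C.3), its Dirichlet measure is at most $\prod(\tilde pw_i^*)^{\beta/2}$. Summing over the pieces gives the bound.

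*Lower bound.* Let $w^*$ correspond to $t^*$. Take as test points $0$, $-y$, and those $t_i^*\pm\epsilon/2$, $i\in S$, for which $t_i^*\pm\epsilon\in(t_{i+1},t_i)$. Let $L$ be the span of $\mathbf 1$, $w^*$ and the vectors $(w_i^*/(t_i-\zeta))_i$ for all test points $\zeta$. Then $\dim L\le CM$.

The vector $\xi=(\log g_i)$ has density proportional to $e^{-\beta\mathcal E/2}$, where $\mathcal E(\xi)=\sum(e^{\xi_i}-\xi_i)$. The set $\{\mathcal E\le Cp\}$ has probability at least $1/2$ and diameter at most $Cp$. Consider a translate of $L$ that meets this set. The minimizer $\hat\xi$ of $\mathcal E$ on it satisfies
$$e^{\hat\xi}-\mathbf 1\perp L,\qquad\sum_ie^{\hat\xi_i}\le Cp.$$
Within distance $\eta\le1/p$ of $\hat\xi$, the density is comparable to its maximum on the translate, and $\|g-e^{\hat\xi}\|\le Cp\eta$. By Fubini's theorem, the orthogonal projection $\Pi_L$ onto $L$ therefore satisfies
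$$P\big(\|\Pi_L(g-\mathbf 1)\|\le Cp\eta\big)\ge c(\eta/Cp)^{\dim L}.$$

Take $\eta$ to be a sufficiently high fixed power of $1/p$. On this event, the last factor in (C.3) is comparable to 1, and the density of $\nu_x$ is comparable to its value at $w^*$. Moreover, $m_w$ and $m_{w^*}$ have the same sign at each test point, since $m_{w^*}'\ge p^{-2K-2}$ between consecutive poles. Hence $t'\in Z$, and (C.3) gives the bound. ∎

Next we control the determinant of $\mathbf L(x)=\mathbf P-x\mathbf Q$ by regularizing the logarithm, as in Ben Arous, Bourgade and McKenna (2022). Below, $s$ is a parameter with $4\le s^2\le C_2pM$ for a fixed $C_2$, and $\mathcal R$ stands for $C(M\log p+s)$.

**Lemma C.3.** *There is a function $\ell$ on $\mathcal I_2$, with $|\ell|+|\ell'|+|\ell''|\le Cp$, such that the following hold for every model in $\mathfrak M$ and $x\in\mathcal I_2$.*

*(a) For any event $\mathcal S$, $E[|\det\mathbf L(x)|^\beta1_{\mathcal S}]\le e^{\beta\ell(x)+\mathcal R}\{P(\mathcal S)+e^{-s^2}\}$.*

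*(b) Outside an event of probability $e^{-s^2}$, the condition $\min_i|\lambda_i-x|\ge p^{-K-3}$ implies $\log|\det\mathbf L(x)|\ge\ell(x)-\mathcal R$.*

*Proof.* Form a reference model by moving the original block to distinct points of $[p^{-K-1},p^{-K})$. By (A.1) and Lemma A.1 there is $\kappa\in(0,1)$ such that, with probability tending to 1, its matrix $\mathbf L^0(x)$ has all singular values in $[3\kappa,1/\kappa]$ for all $x\in\mathcal I_2$.

Put $G(x)=\operatorname{tr}\log\max(|\mathbf L(x)|,\kappa)$, so that $G\ge\log|\det\mathbf L|$. By Lidskii's inequality, $G$ is $\kappa^{-1}$-Lipschitz in $\mathbf L$ for the trace norm $\|\cdot\|_1$. Hence it is $C$-Lipschitz in $(\mathbf X,\mathbf Y)$, for the Frobenius norm, on a ball of radius $Cp$. The complement of a large such ball contributes at most $e^{-p^2}$ to $E(1+|\det\mathbf L|^\beta)$. On the ball, Gaussian concentration gives tails $Ce^{-cv^2}$ for deviations of size $v$ of $G$ from its median.

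Couple a model in $\mathfrak M$ with the reference model by deleting $r$ rows and columns, and pad $\mathbf L$ with zeros. The entries of $\mathbf D$ and $\mathbf E$ are bounded monotone functions of the $t_i$, so these matrices change by at most $CM$ in trace norm. Thus
$$\|\mathbf L-\mathbf L^0\|_1\le CM\quad\text{when }\|\mathbf X\|,\|\mathbf Y\|\le C\sqrt p.\tag{C.4}$$
It follows that the medians of $G(x)$ agree up to $CM$ throughout $\mathfrak M$.

Fix one realization of the reference model that has these norm and singular value bounds, and for which $G$ is within $C\log p$ of its median on a grid of mesh $1/p$. Let $\ell=\log|\det\mathbf L^0|$ for that realization. It has the stated derivative bounds and is within $CM\log p$ of all the medians. Splitting the expectation at $G=\ell+\mathcal R$ proves (a).

For (b), the bound (C.4) shows that, with probability at least $1/2$, the norms are $O(\sqrt p)$ and at most $CM$ singular values of $\mathbf L(x)$ lie below $2\kappa$. By Gaussian isoperimetry, $(\mathbf X,\mathbf Y)$ is within Frobenius distance $Cs$ of this event, except with probability $e^{-s^2}/3$. Such a perturbation is the sum of one of operator norm $c\sqrt p$ and one of rank at most $Cs^2/p$. So at most $N=\lceil CM\rceil$ singular values lie below $\kappa$.

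Now $\mathbf L=\mathbf E\mathbf B^{1/2}(\mathbf Z-x)\mathbf B^{1/2}\mathbf E$, where $\mathbf Z$ is Hermitian with eigenvalues $\lambda_i$. Under the distance condition in (b), exterior powers give
$$G-\log|\det\mathbf L|\le\max_{k\le N}\log\|\wedge^k\mathbf L^{-1}\|\le CM\log p+\max_{k\le N}\log\operatorname{tr}\wedge^k\mathbf B^{-1}.$$
Each principal minor of $\mathbf B^{-1}$ of order $k$ is a product of $k$ independent variables $\beta n_2/\chi^2$, each with at least $cp$ degrees of freedom. By Markov's inequality with a moment of order $c'p$, it exceeds $p^N$ with probability at most $(C/p)^{c'Np}$. There are at most $p^{N+1}$ such minors. So the last term is $O(M\log p)$, except with probability $e^{-s^2}/3$. The lower tail of $G$ completes the proof. ∎

**Lemma C.4.** *For every model in $\mathfrak M$ and $x\in\mathcal I_1$,*
$$\rho(x;\mathcal S)\le e^{\mathcal R}\int\{P_{t'}(\mathcal S)+e^{-s^2}\}\,d\nu_x.\tag{C.5}$$
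*If $\mathcal X\subset\mathcal I_1$ is an interval of length $p^{-K-1}$ containing $x$, then*
$$\int_{\mathcal X}\rho(x';\mathcal S)\,dx'\ge e^{-\mathcal R}\int\{\tfrac12P_{t'}(\mathcal S)-e^{-s^2}\}^+\,d\nu_x.\tag{C.6}$$

*Proof.* We have $\det(\mathbf W_1'-y\mathbf W_2')=\det\mathbf L(x)\prod_in_1(1+t_i')$. Over $\mathfrak M$, the logarithms of this product and of the constants in Lemmas B.1 and B.2 vary by $O(M\log p)$. Those two lemmas and Lemma C.1(a) therefore give
$$\rho(x;\mathcal S)=e^{\Lambda(x)-\beta\ell(x)+O(M\log p)}\int E_{t'}\big[|\det\mathbf L(x)|^\beta1_{\mathcal S}\big]\,d\nu_x .$$
Here
$$\Lambda(x)=b_p+\beta\{\ell(x)+(n_1-p)\log x-p\Phi_x(\omega(x))\},$$
and $b_p$ depends only on the original model. In particular, $|\Lambda'|+|\Lambda''|\le Cp$.

By (B.2) and Lemma C.1(a), $\nu_{x'}$ varies by a factor at most $p^{CM}$ over $\mathcal X$. For any spectrum, at least half of $\mathcal X$ is at distance $p^{-K-3}$ or more from it. So Lemma C.3 gives (C.5) and (C.6) on all of $\mathcal I_2$, but with an extra factor $e^{\Lambda(x)}$ on the right. It remains to prove that $|\Lambda|\le CM\log p$ on $\mathcal I_1$.

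Take $s=2$ and let $\mathcal S$ be the whole space. For $x_0\in\mathcal I_2$, modify the reference model by moving one block eigenvalue to $\omega(x_0)$. Since $J(\omega(x_0),x_0)=0$, Lemmas C.1(c) and C.2 show that $\nu_{x_0}$ has mass at least $p^{-CM}$. As $\int\rho\le p$, we obtain $\Lambda\le CM\log p$ on $\mathcal I_2$.

Now let $x_0\in\mathcal I_1$. For $x\in\mathcal I_2$, no population eigenvalue of this model is within $c|x-x_0|$ of $\omega(x)$. So either the left half of that neighbourhood lies in $\mathcal U^c$, or its right half lies in $\mathcal U$. Hence $c_x(t')\ge c(x-x_0)^2$ for all $t'$, and
$$\rho(x)\le\exp\{\Lambda(x)-cp(x-x_0)^2+CM\log p\}.$$
By (A.1), $\int_{\mathcal I_2}\rho\ge1/2$. Therefore some $x_1\in\mathcal I_2$ satisfies $\Lambda(x_1)\ge cp(x_1-x_0)^2-CM\log p$. With the upper bound on $\Lambda$, this gives $p(x_1-x_0)^2\le CM\log p$. Thus $2x_1-x_0\in\mathcal I_2$, and
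$$\Lambda(x_0)\ge2\Lambda(x_1)-\Lambda(2x_1-x_0)-Cp(x_1-x_0)^2\ge-CM\log p.\qquad∎$$

## D. Proof of Theorem 2.2

Extend the bounds to all ranks without changing the event. For $i\le j$ take $[\underline x_{j+1},\infty]$, and for $i>j+M$ take $[0,\overline x_{j+M}]$. Call the product of these intervals the box $\mathcal B$. Let $\mathcal B^{(m)}$ be the box with its $m$th factor deleted.

For a population $t$ and a box of the same dimension with nonincreasing bounds, put
$$I(t,\mathcal B)=\sum_i\Big(\int_{t_i}^\infty k^\uparrow_{\underline x_i}+\int_0^{t_i}k^\downarrow_{\overline x_i}\Big).$$
For the original population and box this equals $I_p$. Take $s^2=2\beta pI_p+C_3M^2\log p$, where $C_3$ is chosen below. Since $M\log p=o(p)$, we have $s^2\le C_2pM$ for large $p$, with $C_2$ independent of $C_3$. It suffices to prove (2.4) with the error $CM\mathcal R$.

### Two deterministic inequalities

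We claim that for $x\in\mathcal I_1\cap[\underline x_m,\overline x_m]$,
$$I(t,\mathcal B)\le c_x(t')+I(t',\mathcal B^{(m)}).\tag{D.1}$$
Compare the integrands at a point $\alpha\in(t_{i+1},t_i)$. On the left, the $\uparrow$ terms sum to $\sum_{l>i}k^\uparrow_{\underline x_l}(\alpha)$.

- If $\alpha\in\mathcal U$, the same number of $t'_l$ lie below $\alpha$, and their lower bounds are no smaller. So the sum does not decrease.
- If $\alpha\in\mathcal U^c$, exactly the term with index $\max(m,i+1)$ is lost. That term is at most $k_x^\uparrow(\alpha)$.

In the same way, the sum of the $\downarrow$ terms does not decrease on $\mathcal U^c$. On $\mathcal U$ it loses only the term with index $\min(m,i)$, which is at most $k_x^\downarrow(\alpha)$. This proves (D.1).

The second inequality will limit the number of removals. Let $f$ vanish outside $(\alpha_1,\alpha_2)$, equal $\delta$ on $\omega(\mathcal I_2)$, and be linear in between. For a small constant $\delta>0$ and all $x\in\mathcal I_1$, we have $(f')^+\le k_x^\uparrow$ and $(f')^-\le k_x^\downarrow$. Hence $V(t)=\sum_if(t_i)$ satisfies
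$$V(t)-V(t')=\int_{\mathcal U}f'=\delta-\int_{\mathcal U^c}(f')^+-\int_{\mathcal U}(f')^-\ge\delta-c_x(t').\tag{D.2}$$

### Upper bound

Put
$$F_r(t,\mathcal B)=\min\Big\{\frac{\beta p}2I(t,\mathcal B),\ \frac{\beta p}2\big(r\delta-V(t)\big),\ s^2\Big\}.$$
Let $r_1=\lceil(I_p+V(t))/\delta\rceil$ for the original population, so that $r_1\le CM$. We prove by induction on $r\le r_1$ that
$$P_t(\mathcal B)\le\exp\{r\mathcal R-F_r(t,\mathcal B)\}\tag{D.3}$$
for all populations and boxes obtained from the original ones by $r_1-r$ interlacings and deletions. The case $r=r_1$ is the required upper bound.

The claim is trivial if $r=0$ or $I(t,\mathcal B)=0$. Otherwise, choose a fixed interval $\mathcal I'$ strictly between $\mathcal I$ and $\mathcal I_1$. Within the event $\{\lambda\in\mathcal B\}$, let:

- $E_1$ be the event that some eigenvalue lies in $\mathcal I_1$;
- $E_0$ be the event that none lies in $\mathcal I_1$;
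- $E_0'$ be the event that none lies in $\mathcal I'$.

Since $I(t,\mathcal B)>0$, some $i$ has $t_i<\omega(\underline x_i)$ or $t_i>\omega(\overline x_i)$. On $E_0'$ we then have $\lambda_i>\max\mathcal I'$ or $\lambda_i<\min\mathcal I'$, respectively. By (A.1), $P(E_0')\le1/2$.

Take $R=p^M$ in Lemma A.1. The $p^{-CM}$-neighbourhood of $E_0\cap\Omega_R$ lies in $E_0'$, because such a perturbation moves no eigenvalue into or across $\mathcal I'$. Gaussian isoperimetry gives
$$P(E_0\cap\Omega_R)\le p^{CM}P\big(E_0'\setminus(E_0\cap\Omega_R)\big)\le p^{CM}\{P(E_1)+P(\Omega_R^c)\}.$$
Since $P(\Omega_R^c)\le p^{-cMp}$, it follows that
$$P_t(\mathcal B)\le e^{-s^2}+p^{CM}\sum_m\int_{\mathcal I_1\cap[\underline x_m,\overline x_m]}\rho(x;\mathcal B^{(m)})\,dx.$$

Insert (C.5) and the induction hypothesis. The function $F_{r-1}(\cdot,\mathcal B^{(m)})$ varies by $O(1)$ on a cube. By Lemmas C.2 and C.1(b),
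$$\int e^{-F_{r-1}(t',\mathcal B^{(m)})}d\nu_x\le p^{CM}\exp\Big[-\inf_{t'}\Big\{\frac{\beta p}2c_x(t')+F_{r-1}(t',\mathcal B^{(m)})\Big\}\Big].$$
By (D.1) and (D.2), the infimum is at least $F_r(t,\mathcal B)$. The losses in this step do not depend on $r$. So (D.3) follows once the constant in its $\mathcal R$ is large enough.

### Lower bound

In the original model, call a rank $i$ *free* if
$$t_i\le\omega(\min\mathcal I_1)\text{ and }\underline x_i=0,\qquad\text{or}\qquad t_i\ge\omega(\max\mathcal I_1)\text{ and }\overline x_i=\infty.$$
All ranks outside $\mathcal J$ are free. Call the remaining ranks *marked*. For a marked rank $i$, take $x_i=\underline x_i$ if $t_i<\omega(\underline x_i)$, take $x_i=\overline x_i$ if $t_i>\omega(\overline x_i)$, and take $x_i=\psi_p(t_i)$ otherwise. Then
$$x_i\in\mathcal I_1\cap[\underline x_i,\overline x_i],\qquad I_p=\sum_{i\text{ marked}}J(t_i,x_i).$$

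Remove the marked ranks one at a time. The surviving ranks keep their marks and their targets $x_i$. To remove rank $m$, take an interval $\mathcal X\subset\mathcal I_1\cap[\underline x_m,\overline x_m]$ of length $p^{-K-1}$ containing $x_m$. Let $Z$ be the cube around the $t^*$ given by Lemma C.1(c) for $x=x_m$.

Inserting a point of $\mathcal X$ into a tuple of $\mathcal B^{(m)}$ and sorting gives a tuple of $\mathcal B$, because the bounds are monotone. Hence $pP_t(\mathcal B)\ge\int_{\mathcal X}\rho(x;\mathcal B^{(m)})dx$. By (C.6) and Lemmas C.1(c) and C.2,
$$P_t(\mathcal B)\ge\exp\Big\{-\frac{\beta p}2J(t_m,x_m)-\mathcal R\Big\}\inf_{t'\in Z}\Big\{\frac12P_{t'}(\mathcal B^{(m)})-e^{-s^2}\Big\}.\tag{D.4}$$

For $t'\in Z$, the surviving population eigenvalues move as follows. For $l<m$, $t_l$ is replaced by a point of $[\min(t_l,\alpha_2)-2\epsilon,\,t_l]$. For $l>m$, it is replaced by a point of $[t_l,\,\max(t_l,\alpha_1)+2\epsilon]$. So each remaining cost $J(t_l,x_l)$ increases by at most $C\epsilon$. By interlacing, the block stays in $\overline{\mathcal W}$, so the step can be repeated.

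After at most $M$ steps only free ranks remain, and they satisfy their defining inequalities up to $2M\epsilon$. All finite positive bounds lie in $\mathcal I$, which is interior to $\mathcal I_1$. By (A.1), the final box therefore has probability at least $1/2$.

Now apply (D.4) backwards. As long as $e^{-s^2}\le P_{t'}(\mathcal B^{(m)})/4$ at each stage, every probability encountered is at least
$$\exp\Big\{-\frac{\beta p}2I_p-CM\mathcal R\Big\}.$$
For large $C_3$,
$$\frac{\beta p}2I_p+CM\mathcal R\le\frac{s^2}4+CMs+CM^2\log p\le s^2-2,$$
so that condition does hold at every stage. This gives $\log P_t(\mathcal B)\ge-\beta pI_p/2-CM\mathcal R$.

Since $M\mathcal R\le C(M\sqrt{pI_p}+M^2\log p)$, the two bounds prove (2.4). ∎
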